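# Subsampling Extremes with Small Blocks: The Critical Size for Minimax Tail Estimation by Scale-Invariant U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random block maxima (RBM) estimator of the tail index averages a scale-invariant statistic over all subsamples of size $s$. It needs $s$ to be a power of the sample size $n$ in order to converge at the optimal rate. We determine how far $s$ can be reduced by averaging a different statistic. Over a second-order Pareto class with known bounds, subsamples of order $\log n\log\log n$ are necessary and sufficient for a scale-invariant $U$-statistic to attain the minimax rate in root mean squared error. For second-order parameter $\rho<0$ and thresholds $n^\delta\le k\le n^{1-\delta}$, any size of larger order reproduces the finite-dimensional limit laws of the RBM estimator, without knowledge of the distribution. If scale invariance is dropped, the critical order is unchanged when the ratio of the largest to the smallest tail index in the class exceeds $1-\rho$. It falls to $\log n$ when this ratio is below $1-\rho$.

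## 1. Introduction

Inference about a heavy tail rests on a small part of the data. Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $F$ on $(0,\infty)$ with
$$\big|1-F(x)-Cx^{-1/\gamma}\big|\le Q\,x^{-(1+r)/\gamma}\quad\text{for all }x\ge1. \tag{1}$$
Here $\gamma$ is the tail index, and $\rho=-r<0$ plays the role of the second-order parameter. The best rate for estimating $\gamma$ is
$$\varepsilon_n=n^{-r/(2r+1)}$$
(Hall and Welsh, 1984; see also Carpentier and Kim, 2015). The estimator of Hill (1975) reaches this rate by using a top fraction $n^{-1/(2r+1)}$ of the sample.

Wager (2014) showed that subsampling can do the work of choosing a threshold. His RBM estimator is the log-ratio of the two largest points of a subsample, averaged over all subsamples of size $s$. It behaves like a Hill estimator with $k=2n/s$ order statistics, so its optimal subsample size is of order $n^{1/(2r+1)}$.

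Later block methods have a similar requirement. Oorschot and Zhou (2020) fit a likelihood to all subsample maxima. Oorschot, Segers and Zhou (2023) treat $U$-statistics whose kernel is a fixed function of several top order statistics, and their bias condition again forces polynomially large blocks. Chen, Li and Zhou (2022) shorten the blocks of an averaged Hill estimator by correcting its bias under a third-order condition, but the blocks remain polynomial. We know of no published lower bound on the block size that covers arbitrary kernels.

Large blocks may seem unavoidable, since a small block rarely contains a point from the relevant part of the tail. In this paper, we show that they can be avoided, and we find the limit of what is possible. Working in a class of the form (1) with known bounds, we prove the following about the worst-case root mean squared error of scale-invariant $U$-statistics.

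- While $s$ is at most a constant multiple of $\log n$, the best error decays exponentially in $s$. For comparison, the bias of the RBM estimator decays as $s^{-r}$.
- The rate $\varepsilon_n$ is attainable when $s$ is a large multiple of $\log n\log\log n$. It is unattainable when $s$ is a small multiple.

We also show that any $s\gg\log n\log\log n$ reproduces Wager's limit laws for polynomial thresholds, and we identify assumptions under which the factor $\log\log n$ disappears.

Our methods come from approximation theory. Polynomial approximation is an established tool for estimating functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The factor $\log\log n$ reflects the logarithmic integral that limits how fast a polynomial can decrease (Ivanov and Totik, 1990). Our window functions follow Ingham (1934). The truncation that keeps degrees from multiplying in Lemma 3 is similar in spirit to an argument of Sherstov (2013).

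## 2. Subsample Averages

Fix $r>0$, $Q\ge2$ and $0<\gamma_-<\gamma_+$. Let $\mathcal F$ be the class of distributions that satisfy (1) for some $\gamma\in[\gamma_-,\gamma_+]$ and $C\in[1/Q,Q]$.

A *kernel of size $s$* is a symmetric function $h$ of $s$ observations that is integrable under every $F\in\mathcal F$. It may depend on $n$ and on $\mathcal F$. It is *scale invariant* if multiplying all its arguments by the same positive number leaves it unchanged. We study
$$U_n(h)=\binom ns^{-1}\sum_{|I|=s}h(X_I),\qquad R_n(s)=\inf_h\sup_{F\in\mathcal F}\big\|U_n(h)-\gamma\big\|_2 ,$$
where the infimum runs over scale-invariant kernels of size $s$. The RBM estimator corresponds to $h=\log X_{s,s}-\log X_{s-1,s}$.

Throughout, $L=\log n$ and $n$ is sufficiently large. The letters $c$ and $K$ denote positive constants that depend only on fixed parameters and may change from line to line.

We say that a statistic has *degree at most $D$* if it is a sum of bounded functions, each depending on at most $D$ observations. Degrees add under multiplication. Averaging such a statistic over all permutations of the data gives a $U$-statistic with a kernel of any size $s\in[D,n]$. This kernel is scale invariant if every summand is. By Jensen's inequality, the averaging does not increase mean squared error. Similarly, $R_n(s)$ is non-increasing in both $s$ and $n$.

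Wager's analysis (his Lemma 3.2) applies to kernels of bounded variance. Among these, the order of his subsample size cannot be improved. Proofs are collected in the Appendix.

**Proposition 1.** *Fix $\gamma_*\in(\gamma_-,\gamma_+)$. If a kernel of size $s$ has variance at most $V$ under the Pareto law with index $\gamma_*$, where $V\ge1$, then its maximal bias over $\mathcal F$ is at least $c(sV)^{-r}$. Moreover, every estimator has maximal root mean squared error at least $c\,\varepsilon_n$.*

### 2.1 Scope of the results

By Proposition 1, a rate-optimal kernel of polylogarithmic size must have polynomially large variance. Such a kernel is a poor estimator on a single block, and becomes accurate only after averaging. Our constructions also involve large constants. They are meant to locate the limits of subsampling, and we do not propose them for practical use.

## 3. The Critical Subsample Size

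The mean of a kernel of size $s$ is a polynomial of degree $s$ in $F$. Accuracy on $\mathcal F$ therefore constrains the kernel far outside $\mathcal F$.

**Lemma 2.** *Let $h$ be a kernel of size $s$ whose absolute bias is at most $b$ throughout $\mathcal F$. Then $b\ge 6^{-s}(\gamma_+-\gamma_-)/2$. If $h$ is scale invariant and $b\le1$, then $\sup|h|\le e^{Ks}$.*

In the other direction, rapidly varying functions of the tail parameters can be evaluated at low degree. Let $\widehat F$ be the empirical distribution function, and define the event
$$E=\big\{\sup|\widehat F-F|\le n^{-1/4}\big\}.$$

**Lemma 3.** *There are estimators $(\tilde\gamma,\tilde C)$ that lie within $n^{-c}$ of $(\gamma,C)$ on $E$, for every $F\in\mathcal F$, and have the following property. Fix $M>0$ and let $D\ge L$. Let $f$ be holomorphic on $\{\operatorname{Re}\gamma>0,\ \operatorname{Re}C>0\}$ and real at real points, with $|f|\le e^{O(D)}$ on each compact set. Then there is a statistic $\hat f$ of degree $O(D)$ such that $|\hat f|\le e^{O(D)}$ always, and*
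$$|\hat f-f(\tilde\gamma,\tilde C)|\le e^{-MD}\quad\text{on }E.$$

Substituting a pilot estimator of degree $L$ into a polynomial of degree $D$ would cost degree $DL$. The lemma removes the factor $L$, which is what makes our main result sharp.

**Theorem 4.** *There is a constant $K_1$ such that*
$$c\,e^{-Ks}\le R_n(s)\le K e^{-cs}\qquad\text{for }1\le s\le K_1L, \tag{2}$$
$$\frac cs\exp\!\big(cL\,e^{-Ks/L}\big)\le\frac{R_n(s)}{\varepsilon_n}\le K\exp\!\big(KL\,e^{-cs/L}\big)\qquad\text{for }K_1L\le s\le n. \tag{3}$$
*In particular, $R_n(s)\asymp\varepsilon_n$ if $s\ge K\log n\log\log n$, whereas $R_n(s)/\varepsilon_n\to\infty$ if $s\le c\log n\log\log n$.*

The lower bound has a simple interpretation. Fix a high threshold, and ask what share of an estimator's response to $\gamma$ comes from data above that threshold. For slightly heavier tails, control of the bias forces this share to be almost one. For slightly lighter tails, control of the variance forces it to be almost zero. Both limits must be approached exponentially fast, on a scale $1/L$ in $\gamma$. By Lemma 2, the share is a holomorphic function of size at most $e^{Ks}$, and such a function can make this transition only if $s\gtrsim L\log L$.

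### 3.1 A comparison with the RBM estimator

Theorem 4 concerns rates, and its kernels use the bounds that define $\mathcal F$. With slightly larger subsamples, we can dispense with these bounds and match the constants of the RBM estimator.

Write $U=(1/(1-F))^{\leftarrow}$. The usual second-order condition is
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}\quad\text{for all }x>0, \tag{4}$$
where $A(t)\to0$ has constant sign.

**Theorem 5.** *Let $n^\delta\le k_n\le n^{1-\delta}$ for some $\delta\in(0,1/2)$, and let $s_n\le n$ satisfy $s_n/(\log n\log\log n)\to\infty$. For each $a>0$ there are scale-invariant kernels $h_{n,a}$ of size $s_n$, not depending on $F$, with the following property. Suppose that $F$ satisfies (4) with $\gamma>0$ and $\rho<0$, and that $\sqrt{k_n}\,A(n/k_n)\to\lambda\in\mathbb R$. Then the variables $\sqrt{k_n}\,(U_n(h_{n,a})-\gamma)$ converge in finite-dimensional distribution to a Gaussian process $Z_a$ with*
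$$\mathbb E Z_a=\lambda\,\Gamma(1-\rho)\Big(\frac a2\Big)^{-\rho},\qquad \operatorname{Cov}(Z_a,Z_b)=\frac{2\gamma^2}{a+b}.$$

This is the limit that Wager (2014, Theorem 3.3) obtains with subsamples of size $2n/(ak_n)$. For example, for the Fréchet distribution at the optimal threshold, the size falls from order $n^{1/3}$ to just above $\log n\log\log n$. The bias and variance of the limit law do not change.

## 4. The Role of Scale Invariance

A kernel that is not scale invariant can exploit the fact that (1) starts to hold at the known point $x=1$. Let $R_n^{\rm all}(s)$ be defined like $R_n(s)$, but with the infimum over all kernels of size $s$. Whether the extra freedom helps depends on the range of tail indices.

**Theorem 6.** *The bounds (2) and the upper bound in (3) hold for $R_n^{\rm all}$. In addition:*

*(a) If $\gamma_+/\gamma_->1+r$, the lower bound in (3) holds for $R_n^{\rm all}$. The critical size is again of order $\log n\log\log n$.*

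*(b) If $\gamma_+/\gamma_-<1+r$, then $R_n^{\rm all}(s)\le K\varepsilon_n$ for $s\ge K\log n$. By (2), the critical size is of order $\log n$.*

The ratio $1+r$ marks the point at which the lightest tail in the class fits inside the remainder term of the heaviest. We do not determine the critical size for $R_n^{\rm all}$ when $\gamma_+/\gamma_-=1+r$.

## 5. Conclusion

The polynomial subsample size of the RBM estimator is forced by the bounded variance of its kernel. Once arbitrary scale-invariant kernels are allowed, the size needed for the minimax rate over $\mathcal F$ is of exact order $\log n\log\log n$. Thus $U$-statistics of growing order remain necessary, but their order need grow only slightly faster than $\log n$. It would be interesting to find the sharp constant, and to learn whether some of the gain can be realized at moderate sample sizes.

## 6. Appendix: Proofs

We work with $Y=\log X$. Its survival function is $p$, and its empirical survival function is $\hat p$. Condition (1) becomes
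$$|p(y)-Ce^{-y/\gamma}|\le Qe^{-(1+r)y/\gamma}\quad\text{for }y\ge0.$$
We write $e_z(y)=ze^{-zy}1\{y>0\}$. For a possibly complex measure or density $G$, we set $\theta(G)=\int h\,dG^{\otimes s}$.

We use four classical facts.

* **Chebyshev's growth bound.** A polynomial of degree $m$ that is bounded by 1 on a fixed real box is bounded by $K^m$ on any fixed bounded complex set. For the interval $[1/2,1]$ and the point $0$, the bound is $T_m(3)\le6^m$, where $T_m$ is the Chebyshev polynomial.
* **Bernstein's inequality.** A polynomial of degree $m$ that is bounded by 1 on $[-a,a]$ has derivative at most $m/a$ in absolute value at $0$.
* **Rosenthal's inequality.** Let $q\ge2$. If iid variables $\zeta_i$ have second and $q$th absolute moments at most $K\pi_0$, then $\|\bar\zeta_n-\mathbb E\zeta\|_q\le K_q(\sqrt{\pi_0/n}+1/n)$.
* **The Dvoretzky–Kiefer–Wolfowitz inequality.** We have $\mathbb P(E^c)\le2e^{-\sqrt n}$.

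The last two bounds also hold when empirical averages are computed from any $n'\in[n/2,n]$ observations. The same is therefore true of Lemmas 3 and 8.

In the lower bounds, we replace $Y$ by $Y/\gamma_*$ and $h$ by $h/\gamma_*$ for some $\gamma_*\in(\gamma_-,\gamma_+)$. We may thus assume that $\gamma_-<1<\gamma_+$. We then fix $d\in(0,1/4]$ with $[1-2d,1+2d]\subset(1/\gamma_+,1/\gamma_-)$.

### 6.1 Preparatory Lemmas

For $t\ge0$, define the density
$$f_{z,w}(y)=ze^{-zy}\,1\{0<y\le t\}+we^{-zt-w(y-t)}\,1\{y>t\}.$$

**Lemma 7.** *There is $c_0\in(0,d/2]$, independent of $t$, such that for real $z$ and $a$ with $|z-1|\le d$ and $|a|\le c_0e^{-rzt}$, the law $f_{z,z+a}$ belongs to $\mathcal F$ and has index $1/(z+a)$.*

*Proof.* We have $|a|t\le Kc_0$, so $C=e^{at}\in[1/2,2]$ for small $c_0$. The difference $p(y)-Ce^{-(z+a)y}$ vanishes for $y\ge t$. For $y<t$, its absolute value is
$$e^{-zy}\,|1-e^{a(t-y)}|\le2c_0(t-y)e^{-rz(t-y)}e^{-(1+r)zy}\le Kc_0\,e^{-(1+r)(z+a)y}.$$
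This gives (1) when $c_0$ is small. ∎

Our upper bounds approximate a weighted average of Hill-type statistics. Fix $\delta\in(0,1/2)$ and $\mu\ge r+3$. Let $\delta L\le\ell\le(1-\delta)L$, and put $k=ne^{-\ell}$ and $t_+=2\gamma_+L$. Given $F\in\mathcal F$, we identify a threshold $t$ with
$$v=t/\gamma-\ell-\log C,\qquad\text{so that }Ce^{-t/\gamma}=e^{-\ell-v}.$$
The thresholds $t\in[0,t_+]$ correspond to an interval $I$ with
$$I_0:=[-\delta L/2,\delta L/2]\subset I\subset[-K_0L,K_0L],\qquad K_0=2\gamma_+/\gamma_-+1.$$
Define
$$\xi(v)=\frac{e^{\ell+v}}n\sum_{i=1}^n(Y_i-t-\gamma)1\{Y_i>t\},\qquad \Delta=k^{-1/2}+\sup_{t\ge0}e^{-(\mu-2)|v|}\,|\mathbb E\xi(v)|.$$
For a function $\varphi$, let $\Xi_\varphi=\int_{I_0}\varphi(v)\xi(v)\,dv$. Condition (1) gives $|\mathbb E\xi(v)|\le Ke^{-r(\ell+v)}$, and so
$$\Delta\le k^{-1/2}+Ke^{-r\ell}. \tag{5}$$

**Lemma 8.** *For every $\eta>0$ there is $\eta'>0$ such that the following holds. Let $1\le B\le n^{\eta'}$ and $L\le D,D'\le L^3$. Let $\hat w_t$, $0\le t\le t_+$, be statistics of degree at most $D$ with $|\hat w_t|\le e^{D'}$, whose summands are measurable and bounded in $t$. Suppose that for each $F\in\mathcal F$ there is a function $\varphi$ such that, for $v\in I$,*
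$$|\varphi(v)|\le Be^{-\mu|v|},\qquad\Big|\int_{I_0}\varphi-1\Big|\le Bn^{-\eta},\qquad \big|\gamma e^{-\ell-v}\hat w_t-\varphi(v)\big|\le Bn^{-\eta}e^{-\mu|v|}\ \text{ on }E. \tag{6}$$
*Then there is a statistic $T$ of degree $O(D)$, with $|T|\le e^{O(D')}$, such that for all $F\in\mathcal F$,*
$$\|T-\gamma-\Xi_\varphi\|_2\le\Delta/L,\qquad\|\Xi_\varphi\|_2\le KB\Delta.$$

*Proof.* For a constant $J$ to be chosen, set
$$S_0=\int_0^{t_+}\hat w_t\,\hat p(t)\,dt,\qquad S_1=\int_0^{t_+}\hat w_t\int_t^{t_+}\hat p(y)\,dy\,dt,\qquad T=S_1\sum_{j=0}^{J-1}(1-S_0)^j.$$
The claims about the degree and size of $T$ are immediate.

Write $\hat\varphi(v)=\gamma e^{-\ell-v}\hat w_t$ and $\hat m=\int_{t_+}^\infty\hat p$. Then
$$S_0=\int_I\hat\varphi(v)\,e^{\ell+v}\hat p(t)\,dv,\qquad S_1-\gamma S_0=\int_I\hat\varphi(v)\big(\xi(v)-e^{\ell+v}\hat m\big)\,dv.$$
For each fixed $q\ge2$, condition (1) and Rosenthal's inequality give
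$$\|e^{\ell+v}\hat p(t)-1\|_q\le K_qn^{-c}e^{(\mu-2)|v|},\qquad\|\xi(v)\|_q\le K_q\Delta e^{(\mu-2)|v|},\qquad\|e^\ell\hat m\|_q\le K_q/k,$$
where $c$ does not depend on $q$.

The bounds in (6) are deterministic on $E$, so we can apply Minkowski's inequality without any independence. Using $1/k\le n^{-\delta/2}\Delta$, we obtain $\|\Xi_\varphi\|_q\le K_qB\Delta$ and
$$\|(S_0-1)1_E\|_q\le K_qBn^{-c},\qquad\|(S_1-\gamma S_0-\Xi_\varphi)1_E\|_q\le K_qBn^{-c}\Delta .$$
Take $\eta'=c/4$, and choose $J$ so that $(Bn^{-c})^J\le1/n$. We have the identity
$$T-\gamma=(S_1-\gamma S_0)\sum_{j=0}^{J-1}(1-S_0)^j-\gamma(1-S_0)^J.$$
Hölder's inequality therefore yields
$$\|(T-\gamma-\Xi_\varphi)1_E\|_2\le KB^2n^{-c}\Delta+K/n.$$
The contribution of $E^c$ is at most $e^{O(L^3)}\,\mathbb P(E^c)^{1/4}$. Since $\Delta\ge n^{-1/2}$, the result follows. ∎

Next we choose the weights. Let $\operatorname{sinc}u=\sin(u)/u$ and $N_1=\lceil2\mu K_0L\rceil$. For an integer $1\le m_0\le N_1$, define the probability density
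$$\psi(v)=Z^{-1}\operatorname{sinc}^2(\mu v)\prod_{m_0<m\le N_1}\operatorname{sinc}^2\!\Big(\frac{e\mu v}m\Big),$$
and put $\tau=2\mu+2e\mu\log(N_1/m_0)$.

Since $\sum m^{-2}<\infty$, the unnormalized function is bounded below on $|v|\le1/\mu$. Hence $Z\asymp1/\mu$, with absolute constants. For complex $u$, we have $|\operatorname{sinc}u|\le e^{|\operatorname{Im}u|}\min(1,1/|u|)$. Each factor with $m\le\mu|v|$ therefore gains at least a factor $e^{-1}$. It follows that, for all complex $v$ and with an absolute constant $K$,
$$|\psi(v)|\le\frac{K\mu}{1+|\mu v|^2}\exp\big(\tau|\operatorname{Im}v|+m_0-\min\{\mu|v|,N_1\}\big). \tag{7}$$

**Lemma 9.** *Let $\nu$ be a fixed probability measure with compact support, and let $\varphi=\psi*\nu$. If $m_0\le cL$ for a small enough $c$, there is a scale-invariant kernel $h$ of size $O(\tau L)$ such that, for all $F\in\mathcal F$,*
$$\|U_n(h)-\gamma-\Xi_\varphi\|_2\le2\Delta/L,\qquad\|\Xi_\varphi\|_2\le Ke^{m_0}\Delta .$$

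*Proof.* We first ignore scale invariance. Put
$$f_t(\gamma,C)=\gamma^{-1}C^{-1}e^{t/\gamma}\,\varphi(t/\gamma-\ell-\log C).$$
By (7), Lemma 3 applies with $D=\tau L$, uniformly in $t\in[0,t_+]$. (The proof of Lemma 3 in Section 6.2 does not use this subsection.) Set $\hat w_t=\hat f_t$.

The first two conditions in (6) follow from (7), with $B=Ke^{m_0}$. For the third, Cauchy's estimate on discs of radius $1/\tau$ gives
$$|\varphi'(v)|\le K\tau Be^{-\mu|v|}\quad\text{for }|v|\le K_0L+1.$$
On $E$, replacing $(\gamma,C)$ by $(\tilde\gamma,\tilde C)$ changes $v$ by $O(Ln^{-c})$. Taking $M$ large in Lemma 3 then gives the third condition. Lemma 8 now provides a statistic $T$ of degree $O(D)$, bounded by $e^{O(D)}$.

To obtain scale invariance, we center the data. By (1), there are constants $\pi_0>0$ and $y_1$ such that $p(0)\ge2\pi_0$ and $p(y_1)\le\pi_0/2$ throughout $\mathcal F$. Let $W$ be the $\lceil\pi_0m\rceil$th largest of $Y_1,\dots,Y_m$. By Hoeffding's inequality,
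$$\mathbb P(W\notin[0,y_1])\le2e^{-cm}.$$

Given $W\in[0,y_1]$, the variables $Y_{m+1}-W,\dots,Y_n-W$ are iid. Their law has parameters $(\gamma,Ce^{-W/\gamma})$ and lies in the class with $Q$ replaced by $Qe^{y_1/\gamma_-}$. We construct $T$ for this larger class and apply it to the centered variables. Centering does not change $\xi(v)$, computed from these $n-m$ observations, and does not increase $\Delta$.

Take $m=\lceil K'D\rceil$ with $K'$ large. Since $|T|\le e^{O(D)}$, the event $W\notin[0,y_1]$ contributes at most $1/n$ to the $L^2$ error. The new statistic has degree $O(D)$, and all its summands are scale invariant. Averaging over permutations produces $U_n(h)$, and turns $\Xi_\varphi$ into its full-sample version. Jensen's inequality completes the proof. ∎

### 6.2 Proof of Main Results

**Proof of Proposition 1.** Compare $e_1$ with $f_{1,1+a}$, where $a=c_0e^{-rt}$. Both laws lie in $\mathcal F$ by Lemma 7, and their indices differ by at least $a/2$. Their $\chi^2$ divergence is $a^2e^{-t}/(1+2a)$.

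Suppose that $sa^2e^{-t}\le1$. The $s$-fold products then have divergence at most $2sa^2e^{-t}$. By the Cauchy–Schwarz inequality, the two means of $h$ differ by at most $a\sqrt{2sVe^{-t}}$.

With $e^t=32sV$, this difference is at most $a/4$, so one of the two biases is at least $a/8$.

For an arbitrary estimator with maximal error $R$, take $s=n$, $V=R^2$ and $t=L/(2r+1)$. Then $a=c_0\varepsilon_n$ and $na^2e^{-t}\le1$, so $a/2\le2R+\sqrt2R$. ∎

**Proof of Lemma 2.** Let $G$ be a finitely supported law on $(-\infty,0]$. For $\gamma\in[\gamma_-,\gamma_+]$ and $q\in[1/2,1]$, the mixture $(1-q)G+qe_{1/\gamma}$ lies in $\mathcal F$ and has index $\gamma$. The bias of $h$ under this mixture is a polynomial of degree at most $s$ in $q$. Extrapolating to $q=0$ gives
$$|\theta(G)-\gamma|\le6^sb.$$
Applying this with $\gamma=\gamma_-$ and $\gamma=\gamma_+$ proves the first claim.

If $h$ is scale invariant, then $\theta$ is invariant under shifts of $Y$. Hence $|\theta(G)|\le\gamma_++6^s$ for every finitely supported law on $\mathbb R$. Given $y_1,\dots,y_s$, let $G_S$ be the empirical law of $(y_i)_{i\in S}$. The polarization identity reads
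$$h(y_1,\dots,y_s)=\frac1{s!}\sum_{\emptyset\ne S\subseteq\{1,\dots,s\}}(-1)^{s-|S|}\,|S|^s\,\theta(G_S).$$
Therefore $|h|\le(2e)^s(\gamma_++6^s)$. ∎

**Proof of Lemma 3.** Put $x=e^{-1/\gamma}$, $\vartheta=e^{-r/\gamma_+}$ and $N=\lfloor\gamma_-L/(8+8r)\rfloor$. Then $x^r\le\vartheta<1$ and $x^{(1+r)(N+1)}\ge n^{-1/4}$. Thus, on $E$,
$$|\hat p(j)-Cx^j|\le2Qx^{(1+r)j}\quad\text{for }0\le j\le N+1. \tag{8}$$

*Step 1: a crude pilot.* By the entropy bound for binomial sums, we can fix $\sigma\in(0,1/4)$ so small that
$$\sum_{l\le2\sigma m}\binom ml2^l\vartheta^{m-l}\le\vartheta^{m/2}\quad\text{for all }m\ge1.$$
Take a large fixed $j$. On $E$, (8) shows that $\hat p(j)/\hat p(j+1)$ approximates $1/x$ with relative error at most $\sigma/8$. It also shows that $(\hat p(j),\hat p(j+1))$ lies in a fixed compact subset of $(0,\infty)^2$. We approximate $(1-\sigma/2)$ times this ratio using Weierstrass's theorem. This gives a fixed polynomial $\omega$ in $\hat p(j)$ and $\hat p(j+1)$ such that $\omega x\in[1-\sigma,1]$ on $E$.

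*Step 2: a sequence of better pilots.* Define
$$\phi_m(u)=\sum_{l\le2\sigma m}\binom ml(1-u)^lu^{m-l}=\sum_{j=0}^m\phi_{m,j}u^j .$$
By Hoeffding's inequality, $|1-\phi_m(u)|\le e^{-2\sigma^2m}$ on $[1-\sigma,1]$. By the choice of $\sigma$, we also have $\sum_j|\phi_{m,j}|\vartheta^j\le\vartheta^{m/2}$.

Set $b_0=0$ and, for $1\le m\le N$, define the vector
$$b_m=\sum_{j=0}^m\phi_{m,j}\,\omega^j\,\big(\hat p(j+1),\ \hat p(j)-\hat p(j+1)\big).$$
It has degree at most $Km$, and $|b_m|\le e^{Km}$ always. By (8) and the two bounds on $\phi_m$, there is $\kappa>0$ such that
$$|b_m-b|\le Ke^{-2\kappa m}\ \text{ on }E,\qquad\text{where }b=(Cx,\ C(1-x)). \tag{9}$$

The possible values of $b$ lie in the interior of a fixed compact box $\mathcal B\subset(0,\infty)^2$, at a positive distance from its boundary. The parameters are recovered by the maps
$$C=b^{(1)}+b^{(2)},\qquad\gamma=1/\log(1+b^{(2)}/b^{(1)}),$$
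which are holomorphic near $\mathcal B$. Define $(\tilde\gamma,\tilde C)$ by applying these maps to $b_N$ when $b_N\in\mathcal B$, and arbitrarily otherwise. By (9), this estimator has the stated accuracy.

*Step 3: truncation.* As a function of $b$, $f$ is bounded by $e^{O(D)}$ on a fixed complex neighborhood of $\mathcal B$. Its tensor Chebyshev series therefore converges geometrically. Truncating the series gives a real polynomial $P$ of degree $O(D)$ with $|P-f|\le e^{-MD}/2$ on $\mathcal B$. By the growth bound, $|P|\le e^{O(D)}$ on every fixed bounded subset of $\mathbb C^2$.

Now expand
$$P\Big(\sum_{m=1}^N(b_m-b_{m-1})\zeta^m\Big)=\sum_{i\ge0}g_i\zeta^i .$$
Each $g_i$ is a combination of products of increments whose indices sum to $i$. Hence $g_i$ has degree at most $Ki$.

On $E$, (9) shows that the argument of $P$ is bounded by a constant on $|\zeta|\le e^\kappa$. For all data, it is bounded by a constant on some fixed small disc. Cauchy's estimates give
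$$|g_i|\le e^{O(D)-\kappa i}\ \text{ on }E,\qquad|g_i|\le e^{O(D+i)}\ \text{ always}.$$
Since $\sum_ig_i=P(b_N)$, the statistic $\hat f=\sum_{i\le K'D}g_i$ has the required properties when $K'$ is large. The construction is linear in $f$, so it preserves measurability in an additional parameter. ∎

**Proof of Theorem 4.** Let $\ell=L/(2r+1)$, so that $\varepsilon_n=e^{-r\ell}$ and $\sqrt n\,\varepsilon_n=e^{\ell/2}$.

*Upper bound in (3).* By (5), $\Delta\le K\varepsilon_n$. Apply Lemma 9 with $\nu$ the point mass at zero and $m_0=\lceil N_1e^{-c's/L}\rceil$. The kernel has size at most $K(L+c's)$. Choose $c'$ small and then $K_1$ large. For $s\ge K_1L$, this size is at most $s$, and $m_0$ is small enough for the lemma to apply. The error is at most $Ke^{m_0}\varepsilon_n$, as required.

*The bounds (2).* The lower bound is Lemma 2. For the upper bound, choose $K_2\ge K_1$ so large that the preceding step gives $R_{n'}(s)\le(n')^{-c}$ whenever $n'$ is large and $K_2\log n'\le s\le n'$. If $s\le K_1L$ exceeds a large constant, take $n'=\lfloor e^{s/K_2}\rfloor\le n$ and use $R_n(s)\le R_{n'}(s)$. For bounded $s$, a constant kernel suffices.

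*Lower bound in (3).* Let $h$ be scale invariant with maximal error $R$. We may assume that $R\le1$, since the bound is otherwise trivial. Put $M=\max(1,R/\varepsilon_n)$. By Proposition 1, $M\le KR/\varepsilon_n$.

Take $t=\ell$ and define $\Theta(z,w)=\theta(f_{z,w})$. By Lemma 2, $\Theta$ is holomorphic for $\operatorname{Re}z,\operatorname{Re}w>0$, and
$$|\Theta(z,w)|\le e^{Ks}\quad\text{for complex }z,w\text{ with }|z-1|,|w-1|\le2d. \tag{10}$$
This is the only use of scale invariance. Define
$$\Psi(z-1)=-z^2\,\partial_w\Theta(z,w)\big|_{w=z}.$$
By Cauchy's estimate, $|\Psi|\le e^{Ks}$ on the disc of radius $d$. We now bound $\Psi$ for real $z$ with $|z-1|\le d$, in two ways.

First, we use the variance. Under $e_z$, the score for $w$ is
$$S(y)=\big(1/z-(y-\ell)\big)1\{y>\ell\},$$
which has mean zero and variance $e^{-z\ell}/z^2$. Moreover, $\partial_w\Theta(z,z)=\operatorname{Cov}\big(U_n(h),\sum_{i\le n}S(Y_i)\big)$. The Cauchy–Schwarz inequality gives
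$$|\Psi(z-1)|\le KM\,e^{-\ell(z-1)/2}. \tag{11}$$

Second, we use the bias. Consider the function
$$a\mapsto\Theta(z,z+a)-\frac1{z+a}.$$
By Lemma 7, it is bounded by $M\varepsilon_n$ for real $|a|\le c_0e^{-rz\ell}$. By (10), it is bounded by $e^{Ks}$ for complex $|a|\le d$. Its Taylor polynomial of degree $\lceil K(s+\ell)\rceil$ therefore approximates it within $\varepsilon_n$ on $|a|\le d/2$, and has the same derivative at zero. Bernstein's inequality, applied to this polynomial, gives
$$|1-\Psi(z-1)|\le KM(s+\ell)\,e^{r\ell(z-1)}. \tag{12}$$

By (11) and (12), Lemma 10 below applies with $B=KM(s+\ell)$, $\kappa=\min(r,1/2)\,\ell$ and $S=Ks$. It yields
$$M(s+\ell)\ge c\exp\big(c\,\ell\,e^{-Ks/\ell}\big),$$
which is the lower bound in (3).

The final assertions of the theorem follow from (3), Proposition 1, and the monotonicity of $R_n(s)$ in $s$. ∎

**Proof of Theorem 5.** Write $k=k_n$ and $\ell=\log(n/k)$. Let $\nu_a$ be the law of $v=-\log u$, where $u$ has density $(2/a)^2ue^{-2u/a}$.

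For $i\ge2$, let $\mathcal F_i$ be the class with $(r,Q,\gamma_-,\gamma_+)=(1/i,\,i,\,1/i,\,i)$. Apply Lemma 9 to $\mathcal F_i$ with $\mu=i+3$ and $m_0=1$, taking for $\nu$ the law $\nu_a$ conditioned on $[-i,i]$. The kernel has size at most $K_iL\log L$.

Let $i=i(n)\to\infty$ so slowly that the lemma applies, the size is at most $s_n$, and $i\le L$. This defines $h_{n,a}$ and a window $\varphi_{n,a}$, with no reference to $F$.

Now fix $F$ as in the statement. We use three standard consequences of (4) (de Haan and Ferreira, 2006, Section 2.3 and Appendix B):

* $|A|$ is regularly varying with index $\rho$.
* For some $C>0$ and every $r<|\rho|$, we have $p(y)e^{y/\gamma}=C+O(e^{-ry/\gamma})$.
* As $t\to\infty$, we have $\mathbb E[Y-t\mid Y>t]-\gamma\sim A(1/p(t))/(1-\rho)$.

In particular, $F\in\mathcal F_i$ for all large $i$. Writing $u=e^{-v}$ and $u'=e^{-v'}$, we obtain the locally uniform limits
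$$\sqrt k\,\mathbb E\xi(v)\to\frac{\lambda u^{-\rho}}{1-\rho},\qquad k\operatorname{Cov}(\xi(v),\xi(v'))\to\frac{\gamma^2}{\max(u,u')}. \tag{13}$$
For all $t\ge0$, Potter's bounds and (1) give
$$\sqrt k\,|\mathbb E\xi(v)|\le K_F\big(1+e^{-(|\rho|+1)v}\big),\qquad k\operatorname{Var}\xi(v)\le K_Fe^{v}.$$
Thus $\Delta\le K_Fk^{-1/2}$ for large $i$. By Lemma 9, it suffices to find the joint limit of the variables $\sqrt k\,\Xi_{\varphi_{n,a}}$.

By (7), the measures $\varphi_{n,a}1_{I_0}\,dv$ converge weakly to $\nu_a$. Their integrals of $e^v+e^{-(|\rho|+2)v}$ remain bounded. We may therefore integrate the limits in (13).

The limiting mean is
$$\frac{\lambda\,\Gamma(2-\rho)}{1-\rho}\Big(\frac a2\Big)^{-\rho}=\lambda\,\Gamma(1-\rho)\Big(\frac a2\Big)^{-\rho}.$$
Since $1/\max(u,u')=(uu')^{-1}\int_0^\infty1\{x<u\}1\{x<u'\}\,dx$, the limiting covariance is
$$\gamma^2\int_0^\infty\frac2ae^{-2x/a}\cdot\frac2be^{-2x/b}\,dx=\frac{2\gamma^2}{a+b}.$$

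Finally, $\Xi_{\varphi_{n,a}}$ is an average of iid variables. By Minkowski's inequality, their $L^4$ norm is $O(e^{3\ell/4})$. The Lyapunov sum for $\sqrt k\,\Xi_{\varphi_{n,a}}$ is therefore $O(k^2e^{3\ell}/n^3)=O(1/k)$. The Cramér–Wold device gives joint asymptotic normality. ∎

**Proof of Theorem 6.** The first sentence follows from $R_n^{\rm all}\le R_n$ and Lemma 2.

*(a)* It suffices to establish (10) without scale invariance, for a kernel with maximal error at most 1. Normalize using some $\gamma_*\in(\gamma_-,\gamma_+/(1+r))$. Then $\alpha=1/\gamma_+$ and $\beta=(1+r)\alpha$ satisfy $\beta<1$. Shrink $d$ so that $1-2d>\beta$.

Let $g$ be a real function on $(0,\infty)$ with integral zero and $|g|\le e_\beta/4$. For $q\in[1/2,3/4]$, the function
$$qe_\alpha+(1-q)e_\beta+g$$
is the density of a law in $\mathcal F$ with index $\gamma_+$. Hence $|\theta|\le\gamma_++1$ at all such densities.

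For $z,w$ as in (10), the complex function $g=f_{z,w}-e_\beta$ has integral zero and satisfies $|g|\le Ke_\beta$. Consider
$$(q,u_1,u_2)\mapsto\theta\big(qe_\alpha+(1-q)e_\beta+u_1\operatorname{Re}g+u_2\operatorname{Im}g\big).$$
This is a polynomial of degree at most $s$, and it is bounded by $\gamma_++1$ on a fixed real box. Its value at $(0,1,i)$ is $\Theta(z,w)$, so the growth bound gives (10). Holomorphy on $\operatorname{Re}z,\operatorname{Re}w>\beta$ follows by dominated convergence, because $h$ is integrable under $e_\alpha$.

*(b)* Put $x_\pm=e^{-1/\gamma_\pm}$. The hypothesis lets us choose $x_*$ with $x_+^{1+r}<x_*<x_-$. The compact set
$$\mathcal K=\{|x|\le x_*\}\cup[x_-,x_+]$$
then has two components and a connected complement.

We use the Bernstein–Walsh theorem (Ransford, 1995, Section 6.3): if $g$ is holomorphic on a fixed neighborhood of $\mathcal K$, its interpolating polynomial of degree $N$ at the Fekete points approximates it on $\mathcal K$ within $Ke^{-cN}\sup|g|$.

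Take $N$ as in (8), and let $\omega$ be real with $|\omega|\le K\log L$. Apply the theorem to the function that equals $0$ near the disc and $x^{-i\omega}$ near the interval. This function is bounded by a power of $L$, so we obtain a polynomial $\sum_ja_jx^j$ with error at most $n^{-c}$ on $\mathcal K$. Cauchy's estimate gives $|a_j|\le n^{-c}x_*^{-j}$. By (8), the statistic $V_\omega=\sum_ja_j\hat p(j)$ satisfies
$$|V_\omega-Ce^{i\omega/\gamma}|\le Kn^{-c}\quad\text{on }E. \tag{14}$$
Note that $V_\omega$ has degree one and is bounded by $e^{O(L)}$.

Take $\ell=L/(2r+1)$ and $m_0=1$. As a product of sinc functions, $\psi$ has a representation $\psi(v)=\int e^{i\omega v}\,\Lambda(d\omega)$. Here $\Lambda$ is a positive measure of bounded mass on $[-\tau,\tau]$, and $\tau=O(\log L)$.

Let $J=\lceil L\rceil$. Lemma 3 with $D=L$ gives statistics $G$ and $G_t$ of degree $O(L)$ that approximate $C^{-J}$ and $\gamma^{-1}C^{-1}e^{t/\gamma}$, respectively, with relative error at most $n^{-c}$ on $E$. For $t\in[0,t_+]$, set
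$$\hat\psi_t=G\cdot\operatorname{Re}\int e^{-i\omega\ell}\,(V_{\omega t/J})^J\,\Lambda(d\omega).$$
This statistic has degree $O(L)$ and is bounded by $e^{O(L^2)}$. Since $t/\gamma-\ell=v+\log C$, (14) gives
$$|\hat\psi_t-\psi(v+\log C)|\le n^{-c}\quad\text{on }E.$$

Choose a constant integer $M\ge2$ with $c(M-1)\ge\mu K_0$. By (7), on $E$ and for $v\in I$,
$$\big|\hat\psi_t^M-\psi(v+\log C)^M\big|\le Mn^{-c}\big(\psi(v+\log C)+n^{-c}\big)^{M-1}\le Kn^{-c}e^{-\mu|v|}.$$
Since $\int\psi^M\asymp1$, condition (6) holds with a constant $B$ for
$$\hat w_t=\frac{G_t\,\hat\psi_t^M}{\int\psi^M},\qquad\varphi(v)=\frac{\psi(v+\log C)^M}{\int\psi^M}.$$
Lemma 8 and (5) give a statistic of degree $O(L)$ with error $O(\varepsilon_n)$. Averaging it over permutations completes the proof. ∎

### 6.3 Sharp Transitions of Holomorphic Functions

It remains to prove the estimate used in the lower bound.

**Lemma 10.** *Let $\Psi$ be holomorphic near the closed disc $|w|\le d$ and real on the real axis, with $|\Psi|\le e^S$ on the disc for some $S\ge0$. Suppose that $B\ge1$, $\kappa>0$, and*
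$$|\Psi(x)|\le Be^{-\kappa x},\qquad|1-\Psi(-x)|\le Be^{-\kappa x}\qquad\text{for }0\le x\le d.$$
*Then $8B^2\ge e^{\kappa\eta}$, where $\eta=d\exp\{-2\pi(1+S/(\kappa d))\}$.*

*Proof.* Let $G=\Psi(1-\Psi)$. Then $|G|\le2e^{2S}$ on the disc, and $|G(x)|\le2B^2e^{-\kappa|x|}$ on $[-d,d]$.

For $w=x+iy=|w|e^{i\phi}$ in the upper half-disc, define the harmonic functions
$$H_1(w)=\operatorname{Re}w-\frac2\pi\operatorname{Im}\Big(w\log\frac wd\Big)=x\Big(1-\frac{2\phi}\pi\Big)+\frac{2y}\pi\log\frac d{|w|},$$
$$H_2(w)=\frac2\pi\arg\frac{d+w}{d-w}=\frac2\pi\arctan\frac{2dy}{d^2-|w|^2}.$$
On the diameter, $H_1=|x|$ and $H_2=0$. On the arc, $H_1\le d$ and $H_2=1$. The maximum principle for subharmonic functions that are bounded above allows us to ignore the two corners, and gives
$$\log|G|\le\log(2B^2)-\kappa H_1+(2S+\kappa d)H_2 .$$

Now let $|w|=\eta$, and note that $\eta\le d/2$. Then $H_2\le2y/d$. Also $x(1-2\phi/\pi)\ge|x|-y$, by symmetry and because $2\phi/\pi\le\tan\phi$ on $[0,\pi/2)$. Hence
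$$\log|G(w)|\le\log(2B^2)-\kappa|x|-\kappa y\Big(\frac2\pi\log\frac d\eta-3-\frac{4S}{\kappa d}\Big).$$
By the choice of $\eta$, the last bracket equals 1. Since $|x|+y\ge\eta$, we get $|G|\le2B^2e^{-\kappa\eta}$ on the upper half of the circle $|w|=\eta$. By reflection and the maximum principle, this bound holds on the whole disc $|w|\le\eta$.

Suppose that $8B^2<e^{\kappa\eta}$. Then $|G|<1/4$ on $[-\eta,\eta]$. On the other hand, the hypotheses give $\Psi(\eta)<1/2<\Psi(-\eta)$. So $\Psi=1/2$ at some point of this interval, and $G=1/4$ there. This is a contradiction. ∎
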